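\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\tmax}{\tau_{\max}}

\title{\large A short proof of the sure screening properties of iterative sure independence screening algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{sis} and \citet{vanisis} introduced the iterative sure independence screening algorithms ISIS and Van-ISIS, which alternate between ranking predictors and fitting penalized least squares. \citet{zjl} established sure screening for nine such algorithms in linear models, in three theorems with a separate proof for each. We obtain all three theorems from one short argument. It reads the progress of an iteration off the first-order conditions of the fit, and it controls the noise only through its inner products with the individual predictors. Under the same assumptions, the argument also allows local minimizers and shows that Van-ISIS covers the true model at its final iteration, where the earlier theorem gave this only at some iteration.
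\end{abstract}

\section{Introduction}

Regression problems with far more predictors than observations are often handled in two stages. A fast screening rule discards most of the predictors, and a method such as the LASSO \citep{lasso} or the SCAD \citep{scad} is applied to the rest. The first stage is said to have the sure screening property if it keeps every relevant predictor with probability tending to one.

\citet{sis} proved this property for sure independence screening (SIS), which ranks predictors by their marginal correlations with the response. Because a relevant predictor can have marginal correlation zero, they also proposed an iterative version, ISIS, which screens against the current residual. The Vanilla ISIS (Van-ISIS) of \citet{vanisis} and its variant in \citet{isisr} can in addition delete predictors chosen earlier. For iterations without a penalty, sure screening was obtained by \citet{fr} for forward regression (FR) and by \citet{inglai} for the orthogonal greedy algorithm.

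The penalized iterations were treated by \citet{zjl}, whose proof is the only one known to us. They combine three screening criteria with three selection criteria and prove one theorem for each selection criterion. Each proof follows its own measure of progress, either the residual sum of squares (RSS) or one of two penalized minima, and each branches into four cases. The penalized minima are bounded by inserting trial least squares fits, whose penalties must then be estimated. The noise is handled by a union bound over all small submodels.

We give a single proof for the nine algorithms that needs none of these steps. Let $r$ be the residual before an iteration and $e$ the residual left by its selection step. While a relevant predictor is missing, some candidate has a large inner product with $r$. By the first-order conditions, every candidate has a small inner product with $e$. Thus $e$ is far from $r$, and the same conditions show that the RSS falls by at least $\frac23\|r-e\|^2$. The value of the penalized objective is never estimated, and the only union bound is over the $p$ predictors.

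Several ingredients come from earlier work. Bounding the number of iterations by the total available RSS is the strategy of \citet{fr}, and viewing the three screening criteria as rescalings of one another is due to \citet{zjl}. Controlling the noise through its largest inner product with a predictor is standard for the LASSO \citep{brt} and was used for FR by \citet{kozbur}. Apart from a sub-Gaussian tail inequality, everything we use is proved below.

Section 2 defines the algorithms, and Section 3 states the assumptions and the theorem. Section 4 proves the theorem from three elementary propositions, which are verified in the Appendix. Section 5 contains closing comments.

\section{Background}

We begin by fixing notation and describing the nine algorithms of \citet{zjl}.

\subsection{Models and notation}

We observe $n$ independent realizations of the model $y=\bm{x}^\top\bm{\beta}+\epsilon$ with $\bm\beta\in\mathbb{R}^p$. Stacking them and \emph{dividing by $\sqrt n$} gives
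\[
Y=X\bm{\beta}+\bm{\epsilon},\qquad X=[X_1,\dots,X_p]\in\mathbb{R}^{n\times p}.
\]
This scaling only removes factors of $n$ from the formulas. The algorithms and their tuning parameters are unchanged. The true model is $\cT=\supp(\bm\beta)$, where $\supp$ denotes the set of nonzero coordinates.

We write $\|\cdot\|$ for the Euclidean norm. For an index set $\cS$, the matrix $X_\cS$ consists of the columns indexed by $\cS$, its column space is $C(X_\cS)$, and $M_\cS$ is the orthogonal projection onto $C(X_\cS)^\perp$, with $M_\emptyset=I_n$. The RSS of the model $\cS$ is therefore $\|M_\cS Y\|^2$.

\subsection{Iterative screening algorithms}

Given $Z\in\mathbb{R}^n$ and an index set $\cD$, a penalized least squares (PLS) fit of $Z$ on $\cD$ is any local minimizer of
\begin{equation}\label{eq:pls}
\|Z-X\bm\theta\|^2+\sum_{j\in\cD}p_{\lambda_n}(|\theta_j|)
\end{equation}
over $\bm\theta\in\mathbb{R}^p$ supported in $\cD$. The LASSO has $p'_{\lambda_n}(u)=\lambda_n$, and the SCAD has $p'_{\lambda_n}(u)=\min\{\lambda_n,(a\lambda_n-u)_+/(a-1)\}$ with $a>2$. Both penalties are nondecreasing and $\lambda_n$-Lipschitz on $[0,\infty)$, and we use nothing else about them.

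Every algorithm starts from $\cS_0=\emptyset$ and performs $\kappa$ iterations. Given $\cS_k$, the screening step forms a candidate set $\cA_{k+1}$ from the $a_{k+1}\geq1$ indices $i\notin\cS_k$ with the highest scores, breaking ties arbitrarily. The score is one of the following.
\begin{enumerate}[label=SCR\arabic*.,align=left,leftmargin=*]
\item The absolute inner product $|X_i^\top M_{\cS_k}Y|$.
\item The reduction in RSS, $\|M_{\cS_k}Y\|^2-\|M_{\cS_k\cup\{i\}}Y\|^2$.
\item $|\hat\beta_i|$, where $\hat\beta_i$ is the coefficient of $X_i$ in the least squares regression of $Y$ on $X_{\cS_k\cup\{i\}}$.
\end{enumerate}
The selection step then produces the next model in one of three ways.
\begin{enumerate}[label=SEL\arabic*.,align=left,leftmargin=*]
\item $\cS_{k+1}=\cS_k\cup\cA_{k+1}$.
\item $\cS_{k+1}=\cS_k\cup\supp(\bm\theta)$, where $\bm\theta$ is a PLS fit of $M_{\cS_k}Y$ on $\cA_{k+1}$.
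\item $\cS_{k+1}=\supp(\bm\theta)$, where $\bm\theta$ is a PLS fit of $Y$ on $\cS_k\cup\cA_{k+1}$.
\end{enumerate}
In these terms ISIS is SCR1-SEL2, Van-ISIS is SCR2-SEL3, and the variant of \citet{isisr} is SCR3-SEL3. Taking every $a_k=1$ in SCR2-SEL1 gives FR.

\section{Sure screening properties of iterative algorithms}

This section states one theorem for all nine algorithms and checks that it contains the three theorems of \citet{zjl}.

\subsection{Technical assumptions}

The assumptions are those of \citet{zjl}, written in our scaling.
\begin{enumerate}[label=(A\arabic*),align=left,leftmargin=*]
\item For constants $c_t,c_p,c_\beta,c_y,\xi_p,\xi_\beta>0$ and $\xi_t,\xi_y\geq0$ with $\xi_p+3(\xi_t+\xi_y+2\xi_\beta)<1$,
\begin{gather*}
|\cT|\leq c_tn^{\xi_t},\qquad \log n<\log p\leq c_pn^{\xi_p},\\
\min_{i\in\cT}|\beta_i|\geq c_\beta n^{-\xi_\beta},\qquad \sigma_y^2=\mathrm{var}(y)\leq c_yn^{\xi_y}.
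\end{gather*}
\item There are constants $0<\tmin<\tmax<\infty$ with the following property. If $s=O(n^\zeta)$ and $\xi_p+3\zeta<1$, then for some $c'>0$, with probability at least $1-O(\exp(-c'n^{1-2\zeta}))$,
\begin{equation}\label{eq:eig}
\tmin\|\bm v\|^2\leq\|X\bm v\|^2\leq\tmax\|\bm v\|^2\quad\text{for all $\bm v$ with }|\supp(\bm v)|\leq s.
\end{equation}
\item The error $\epsilon$ is sub-Gaussian, has mean zero, and is independent of $\bm x$.
\item The response has mean zero, and $P(\|Y\|^2\geq2\sigma_y^2)=O(\exp(-c_Yn^{\xi_Y}))$ for some constants $c_Y,\xi_Y>0$.
\end{enumerate}

Condition \eqref{eq:eig} says that the sample Gram matrix of any $s$ or fewer predictors has its eigenvalues in $[\tmin,\tmax]$. Assumption (A3) enters through the following inequality.

\begin{prop}[\citealp{ver}, Proposition 5.10]\label{prop:tail}
Let $\epsilon_1,\dots,\epsilon_n$ be independent copies of a mean-zero sub-Gaussian variable. There is a constant $c_\epsilon>0$, depending only on their distribution, such that for all nonzero $\bm v\in\mathbb{R}^n$ and all $u>0$,
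\[
P\Big(\Big|\sum_{l=1}^nv_l\epsilon_l\Big|>u\Big)\leq3\exp\big(-c_\epsilon u^2/\|\bm v\|^2\big).
\]
\end{prop}

\subsection{Main theorem}

Fix constants $c_s,\xi_s>0$ with $\xi_p+3\xi_s<1$. Put $\xi_s^*=\max\{\xi_t,\xi_s\}$ and
\[
s=(c_t+c_s)n^{\xi_s^*},\qquad b=c_\beta n^{-\xi_\beta},\qquad
\gamma=\frac{\tmin^2b}{4\tmax},\qquad c_\kappa=\frac{8c_y\tmax^3}{c_\beta^2\tmin^4}.
\]

\begin{thm}\label{thm:main}
Assume (A1)--(A4), and run any of the nine algorithms with $\kappa\geq c_\kappa n^{\xi_y+2\xi_\beta}$ and $\sum_{k=1}^\kappa a_k\leq c_sn^{\xi_s}$. Suppose that
\[
\lambda_n\leq\gamma\quad\text{under SEL2},\qquad
\lambda_n\leq\gamma\sqrt{\frac{\tmin}{s\,\tmax}}\quad\text{under SEL3}.
\]
Then, for some constant $c>0$ and $\xi=\min\{\xi_Y,1-2\xi_s^*\}$,
\[
P(\cT\subset\cS_\kappa)\geq1-O\big(\exp(-cn^{\xi})\big).
\]
\end{thm}

\begin{rmk}
Theorems 1, 2 and 3 of \citet{zjl} concern SEL1, SEL2 and SEL3 respectively, and each follows from Theorem \ref{thm:main}. Their exponent $\min\{\xi_Y,\xi_p+3\xi_s^*-2\xi_\beta,1-2\xi_s^*\}$ is at most $\xi$. Their lower bound on $\kappa$ equals ours under SEL1 and is twice ours otherwise. Under SEL2 their upper bound on $\lambda_n$ is exactly $\gamma$. Under SEL3 it is a constant multiple of $n^{-2\xi_\beta-(\xi_s^*+\xi_y)/2}$, while ours is a constant multiple of $n^{-\xi_\beta-\xi_s^*/2}$. As $\xi_\beta>0$, their condition implies ours for all large $n$, and the finitely many other $n$ are absorbed in the $O(\cdot)$ term.
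\end{rmk}

\begin{rmk}
For SEL3, \citet{zjl} conclude only that $\cT\subset\cS_k$ for some $k\leq\kappa$. Their Remark 4 suggests that a consistent variable selection method would give $\cT\subset\cS_\kappa$. Theorem \ref{thm:main} reaches this conclusion for the LASSO and the SCAD with no further assumption.
\end{rmk}

\section{Technical details}

Let $\cE$ be the event on which \eqref{eq:eig} holds for the value of $s$ in Section 3.2, together with
\begin{equation}\label{eq:noise}
\sqrt s\,\max_{1\leq i\leq p}|X_i^\top\bm\epsilon|\leq\tmin b/8
\end{equation}
and $\|Y\|^2<2c_yn^{\xi_y}$. On this event the argument is deterministic. The size conditions give $|\cT\cup\cS_k\cup\cA_{k+1}|\leq s$ for $0\leq k<\kappa$, so \eqref{eq:eig} applies to every index set that we meet. In particular $s\geq1$ and $\|X_i\|^2\leq\tmax$ for all $i$.

\subsection{Preliminary results}

The first proposition says that a sparse fit which omits a relevant predictor leaves a residual correlated with the predictors. It is a form of the restricted strong convexity estimate familiar from greedy methods \citep{liu,elenberg}. It replaces Proposition 4 of \citet{zjl}, from which we keep the idea of cancelling the number of omitted predictors.

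\begin{prop}\label{prop:miss}
Suppose that $\cE$ holds, $|\cS\cup\cT|\leq s$ and $\cT\not\subset\cS$. If $\bm w$ is supported in $\cS$ and $z=Y-X\bm w$, then
\[
\max_{i\in\cT\setminus\cS}|X_i^\top z|+\|X_\cS^\top z\|\geq\tfrac78\,\tmin b.
\]
\end{prop}

The second is the comparison of screening criteria made by \citet{zjl}. In the language of \citet{tem}, each criterion makes a weak greedy choice.

\begin{prop}\label{prop:scr}
Suppose that $\cE$ holds, and let $0\leq k<\kappa$ and $r=M_{\cS_k}Y$. Under each screening criterion,
\[
\max_{j\in\cA_{k+1}}|X_j^\top r|\geq\frac{\tmin}{\tmax}\max_{i\notin\cS_k}|X_i^\top r|.
\]
\end{prop}

The third records the usual first-order conditions for \eqref{eq:pls}.

\begin{prop}\label{prop:kkt}
Let $\bm\theta$ be a PLS fit of $Z$ on $\cD$, with residual $e=Z-X\bm\theta$. Then $|X_j^\top e|\leq\lambda_n/2$ and $\theta_jX_j^\top e\geq0$ for every $j\in\cD$.
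\end{prop}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show that $\cE$ implies $\cT\subset\cS_\kappa$, and then bound $P(\cE^c)$.

\medskip\noindent\textbf{Step 1: the true model is reached.}
Assume $\cE$. Fix $k<\kappa$ with $\cT\not\subset\cS_k$, and let $r=M_{\cS_k}Y$. Since $X_{\cS_k}^\top r=0$, Propositions \ref{prop:miss} and \ref{prop:scr} give a candidate $j\in\cA_{k+1}$ with
\[
|X_j^\top r|\geq\frac{\tmin}{\tmax}\cdot\frac78\,\tmin b=\frac{7\gamma}{2}.
\]
Let $e$ be the residual of the selection step, namely $M_{\cS_{k+1}}Y$ under SEL1, $r-X\bm\theta$ under SEL2, and $Y-X\bm\theta$ under SEL3. In each case $Y-e\in C(X_{\cS_{k+1}})$. Hence $\|M_{\cS_{k+1}}Y\|\leq\|e\|$, and $r-e=X\bm v$ for some $\bm v$ supported in $\cS_k\cup\cA_{k+1}$.

Under SEL1 we have $X_j^\top e=0$, and otherwise $|X_j^\top e|\leq\lambda_n/2\leq\gamma/2$ by Proposition \ref{prop:kkt}. The Cauchy--Schwarz inequality therefore gives
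\begin{equation}\label{eq:move}
\|r-e\|\geq\frac{|X_j^\top(r-e)|}{\|X_j\|}\geq\frac{3\gamma}{\sqrt{\tmax}}.
\end{equation}
Now consider the identity
\begin{equation}\label{eq:id}
\|r\|^2-\|e\|^2=\|r-e\|^2+2e^\top X\bm v.
\end{equation}
Its last term is zero under SEL1. Under SEL2 we have $\bm v=\bm\theta$, so the term is nonnegative by Proposition \ref{prop:kkt}. Under SEL3, we apply in turn Proposition \ref{prop:kkt}, condition \eqref{eq:eig} with $\|\bm v\|_1\leq\sqrt s\|\bm v\|$, the bound on $\lambda_n$, and \eqref{eq:move} to get
\[
2|e^\top X\bm v|\leq\lambda_n\|\bm v\|_1
\leq\lambda_n\sqrt{\frac{s}{\tmin}}\,\|r-e\|
\leq\frac{\gamma}{\sqrt{\tmax}}\|r-e\|
\leq\frac13\|r-e\|^2.
\]
For all nine algorithms, then,
\[
\|M_{\cS_k}Y\|^2-\|M_{\cS_{k+1}}Y\|^2\geq\frac23\|r-e\|^2\geq\frac{6\gamma^2}{\tmax}.
\]
The assumption on $\kappa$ reads $\kappa\geq c_yn^{\xi_y}\tmax/(2\gamma^2)$. If $\cT\not\subset\cS_k$ for all $0\leq k<\kappa$, summing over $k$ would give $\|Y\|^2\geq3c_yn^{\xi_y}$, contrary to $\cE$. Thus $\cT\subset\cS_k$ for some $k<\kappa$.

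\medskip\noindent\textbf{Step 2: the true model is kept.}
Only SEL3 can delete a predictor. Suppose that on $\cE$ it gives $\cT\subset\cS_k$ and $\cT\not\subset\cS_{k+1}$ for some $k<\kappa$. Both $\cT$ and $\cS_{k+1}$ lie in $\cS_k\cup\cA_{k+1}$, where the residual $e=Y-X\bm\theta$ satisfies $|X_i^\top e|\leq\lambda_n/2$. Proposition \ref{prop:miss} with $\cS=\cS_{k+1}$ and $\bm w=\bm\theta$ yields the contradiction
\[
\tfrac78\,\tmin b\leq(1+\sqrt s)\lambda_n/2\leq\sqrt s\,\lambda_n\leq\gamma\leq\tfrac14\,\tmin b.
\]
Together with Step 1, this shows that $\cT\subset\cS_\kappa$ on $\cE$.

\medskip\noindent\textbf{Step 3: the probability of $\cE$.}
By (A1) and the choice of $\xi_s$, we have $\xi_p+3\xi_s^*<1$. By (A2), condition \eqref{eq:eig} then fails with probability $O(\exp(-c'n^{1-2\xi_s^*}))$. By (A1) and (A4), the bound on $\|Y\|^2$ fails with probability $O(\exp(-c_Yn^{\xi_Y}))$.

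Next, condition on any $X$ satisfying \eqref{eq:eig}. Each $X_i^\top\bm\epsilon$ is a weighted sum of the $n$ unscaled errors, with weight vector $X_i/\sqrt n$ of squared norm at most $\tmax/n$. By (A3) and Proposition \ref{prop:tail}, the conditional probability that \eqref{eq:noise} fails is at most
\[
3p\exp\Big(-\frac{c_\epsilon\tmin^2\,nb^2}{64\,\tmax\,s}\Big)
\leq3\exp\big(c_pn^{\xi_p}-c''n^{1-2\xi_\beta-\xi_s^*}\big)
\]
for a constant $c''>0$. The inequalities $c_\kappa n^{\xi_y+2\xi_\beta}\leq\kappa\leq\sum_ka_k\leq c_sn^{\xi_s}$ force $2\xi_\beta\leq\xi_s^*$ as $n\to\infty$. Hence $1-2\xi_\beta-\xi_s^*\geq1-2\xi_s^*>\xi_p$, and the last display is $O(\exp(-c''n^{1-2\xi_s^*}/2))$. Adding the three bounds gives $P(\cE^c)=O(\exp(-cn^\xi))$.
\end{proof}

\section{Discussion}

The sure screening properties of FR, ISIS and Van-ISIS all follow from the bound \eqref{eq:move} and the identity \eqref{eq:id}. Since the penalized fit enters only through Proposition \ref{prop:kkt}, the theorem applies to any solver whose output satisfies those first-order conditions. The theorem does not assert that irrelevant predictors are removed. Our proof is also specific to squared error loss, and we have not treated the generalized linear models of \citet{vanisis}.

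\appendix
\section{Proof of preliminary results}

\begin{proof}[Proof of Proposition \ref{prop:miss}]
Let $\cU=\cS\cup\cT$, $m=|\cT\setminus\cS|\geq1$ and $\bm d=\bm\beta-\bm w$. The vector $\bm d$ is supported in $\cU$ and agrees with $\bm\beta$ on $\cT\setminus\cS$, so $\|\bm d\|\geq\sqrt m\,b$. By \eqref{eq:eig} and the Cauchy--Schwarz inequality, $\tmin\|\bm d\|^2\leq\bm d^\top X^\top X\bm d\leq\|\bm d\|\,\|X_\cU^\top X\bm d\|$. Using $X\bm d=z-\bm\epsilon$ and \eqref{eq:noise}, we obtain
\[
\sqrt m\,\tmin b\leq\|X_\cU^\top(z-\bm\epsilon)\|
\leq\sqrt m\max_{i\in\cT\setminus\cS}|X_i^\top z|+\|X_\cS^\top z\|+\tmin b/8.
\]
Dividing by $\sqrt m\geq1$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scr}]
We use the partial regression argument of \citet{fw}. For $i\notin\cS_k$ let $\tilde X_i=M_{\cS_k}X_i$. This vector equals $X\bm v$ for some $\bm v$ supported in $\cS_k\cup\{i\}$ with $v_i=1$, so \eqref{eq:eig} gives
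\[
\tmin\leq\|\tilde X_i\|^2\leq\|X_i\|^2\leq\tmax.
\]
In the regression of $Y$ on $X_{\cS_k\cup\{i\}}$, replacing $X_i$ by $\tilde X_i$ changes neither the column space nor the coefficient of that column. Since $\tilde X_i$ is orthogonal to $C(X_{\cS_k})$ and $\tilde X_i^\top Y=X_i^\top r$, the coefficient is $\hat\beta_i=X_i^\top r/\|\tilde X_i\|^2$ and the reduction in RSS is $(X_i^\top r)^2/\|\tilde X_i\|^2$. The three criteria thus rank the indices by $|X_i^\top r|/\|\tilde X_i\|^q$, with $q=0,1,2$ respectively. The set $\cA_{k+1}$ contains an index $j$ of highest score, and for every $i\notin\cS_k$,
\[
|X_j^\top r|\geq\bigg(\frac{\|\tilde X_j\|}{\|\tilde X_i\|}\bigg)^q|X_i^\top r|\geq\frac{\tmin}{\tmax}|X_i^\top r|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kkt}]
Replacing $\theta_j$ by $\theta_j+h$ changes the squared error in \eqref{eq:pls} by $-2hX_j^\top e+O(h^2)$ and raises the penalty by at most $\lambda_n|h|$. Letting $h\to0$ from either side, local minimality gives $2|X_j^\top e|\leq\lambda_n$. The choice $h=-\delta\theta_j$ with $0<\delta<1$ does not raise the penalty at all, and letting $\delta\to0$ gives $\theta_jX_j^\top e\geq0$.
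\end{proof}

\end{document}
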